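# Interference between split Fermi seas: edge expansions to all orders and into the lower tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rightmost particles of the lattice fermion models given by Hermitian Schur measures with a fixed real-analytic dispersion, when the Fermi sea has several cuts at the edge. For two symmetric cuts, Walsh argued informally that the limit law is the square of a Tracy–Widom distribution or of a higher-order analogue. For any number of cuts of any orders, we expand the logarithm of the distribution function to all orders. The expansion is uniform down to a distance $c\theta^{1/(\bar m+1)}$ below the edge, where $\theta$ is the scale of the model and $\bar m$ is the highest order of a cut. Each pair of cuts contributes an explicit interaction that oscillates on the lattice scale. When all cuts have order one, a product of GUE Tracy–Widom distributions has vanishing relative error at distances $o(\sqrt\theta)$, and this range is optimal unless an explicit constant vanishes. When all cuts have the same order, we also prove a local limit theorem that shows interference fringes at leading order, and we find a determinantal edge limit whose particles carry phases as marks.

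## 1. Introduction

### 1.1 Context

The rightmost particle of a one-dimensional free fermion system usually fluctuates according to the GUE Tracy–Widom distribution $F_3$ [TW]. A degenerate maximum of the dispersion leads instead to one of the distributions $F_{2m+1}$, found by Le Doussal, Majumdar and Schehr [LMS] and related to the Painlevé II hierarchy by Cafasso, Claeys and Girotti [CCG]. For Schur measures with a single Fermi sea, this was proved by Betea, Bouttier and Walsh [BBW]; see also [KZ].

Walsh [Wa] considered dispersions with several maxima, for which the Fermi sea is split at the edge. For two symmetric maxima she showed that the correlation kernel oscillates and has no limit. An informal averaging of the oscillations then gave the law $F_{2m+1}^2$. She conjectured the law $F_{2m+1}^n$ for $n$ cuts, together with an $\alpha$-determinantal limit process like those of [CMO]. She also asked about the continuum limit of the associated discrete Painlevé equations. A superposition of independent processes had been anticipated in [LMS] for traps with several minima.

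In this paper we keep the oscillations and compute their effect. We determine how the cuts interact, how far into the lower tail they behave independently, and what can be seen at the resolution of single sites.

The closest quantitative results that we know concern other regimes. For the Poissonised Plancherel measure, which has one cut of order one, Baik and Jenkins [BJ] found the first correction to $F_3$ and Bornemann [Bo2] found further terms. Its lower tail was studied by Riemann–Hilbert methods in [BDJ, LMR]. Bornemann [Bo1] computed the first correction to the independence of the two extreme GUE eigenvalues, which is analogous to the non-oscillating part of our interaction. Oscillatory expansions for matrix models whose cuts are a fixed distance apart are due to Bonnet, David and Eynard [BDE] and Borot and Guionnet [BG]. In our regime the gaps between those cuts are only just opening.

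### 1.2 Main model and related models

Fix complex numbers $\gamma_1,\gamma_2,\dots$, exponentially decaying and not all zero. For $\theta>0$, the Hermitian Schur measure on partitions is
$$\mathbb P_\theta(\lambda)=e^{-\theta^2\sum_r r|\gamma_r|^2}\,|s_\lambda[\theta\gamma]|^2,$$
where $s_\lambda[\theta\gamma]$ is the Schur function with power sums $p_r=r\theta\gamma_r$. The occupied sites are $\lambda_a-a+\frac12$ for $a\ge1$, and $k_{\max}$ is the largest of them. For real, finitely supported $\gamma$, this is the fermionic ground state studied in [Wa]. Put
$$G(\phi)=2\sum_r\operatorname{Im}(\gamma_re^{ir\phi}),\qquad D=G',\qquad J_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\phi-i\theta G(\phi)}d\phi .$$
By Okounkov's theorem [Ok], the occupied sites form a determinantal process with kernel
$$K(k,k')=\sum_{a=\frac12,\frac32,\dots}J_{k+a}\overline{J_{k'+a}}.\tag{1.1}$$

Let $b=\max D$, attained at $\chi_1,\dots,\chi_n$ modulo $2\pi$. For $x$ just below $b$, the Fermi sea $\{D\ge x\}$ has $n$ cuts. The *order* $m_j$ of the $j$th cut and the constant $d_j>0$ are defined by
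$$b-D(\chi_j+t)\sim d_jt^{2m_j}\qquad(t\to0).$$
Write $\bar m=\max_j m_j$. For an integer $\ell$, set
$$\varepsilon_j=(d_j\theta)^{-\frac1{2m_j+1}},\qquad s_j=\varepsilon_j(\ell-b\theta),\qquad \omega_j=\ell\chi_j-\theta G(\chi_j),$$
$$\delta=\ell/\theta-b,\qquad \Delta=\max(b\theta-\ell,0).$$

**(i) Unitary matrix models.** For $\ell\ge1$, the quantity $Z_\ell=e^{\theta^2\sum r|\gamma_r|^2}\mathbb P_\theta(k_{\max}<\ell)$ is the $\ell\times\ell$ Toeplitz determinant with weight $\exp(-2\theta\operatorname{Re}\sum_r\gamma_r(-z)^r)$. It is therefore the partition function of a unitary matrix model; see [Wa, Section 4].

**(ii) Local models.** For a real polynomial $P$ of odd degree at least $3$ with positive leading coefficient, define
$$\mathrm{Ai}_P(x)=\frac1{2\pi}\int_{\mathbb R+i}e^{iP(\zeta)+ix\zeta}d\zeta .$$
Let $A$ be the operator on $L^2(0,\infty)$ with kernel $\mathrm{Ai}_P(x+y)$. We will see that $\|A\|<1$ for the polynomials we use. Put
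$$F(P)=\det(1-AA^*),\qquad u(P)=\partial_s\log F(P+s\zeta)|_{s=0},\qquad q(P)=\big((1-AA^*)^{-1}\mathrm{Ai}_P\big)(0).$$

For $P=\frac{\zeta^{2m+1}}{2m+1}+s\zeta$ we have $\mathrm{Ai}_P(x)=\mathrm{Ai}_{2m+1}(s+x)$ and $F(P)=F_{2m+1}(s)$. The latter is the Fredholm determinant on $(s,\infty)$ of
$$\mathcal A_{2m+1}(x,y)=\int_0^\infty\mathrm{Ai}_{2m+1}(x+v)\mathrm{Ai}_{2m+1}(y+v)\,dv.$$
In this case we write $q(P)=q_{2m+1}(s)$, which is real. For $m=1$ it is the Hastings–McLeod solution of Painlevé II, and $u\sim s^2/4$ as $s\to-\infty$ [HM, TW].

### 1.3 Main results

**The local model of a cut.** We use the normal form theorem for coalescing saddle points ([CFU] for order one, [Le] in general; see also [AGV, §8]). It provides real-analytic functions $\varphi_j(z;\delta)$, $w_j(\delta)$ and $\tau_{jk}(\delta)$, defined near the origin, such that
$$(b+\delta)\varphi_j-G(\varphi_j)=w_j+\frac{d_jz^{2m_j+1}}{2m_j+1}+\sum_{k=1}^{2m_j-1}\tau_{jk}z^k.\tag{1.2}$$
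At $z=\delta=0$ they satisfy $\varphi_j=\chi_j$, $\partial_z\varphi_j=1$ and $\tau_{jk}=0$. Define
$$P_j(\zeta)=\frac{\zeta^{2m_j+1}}{2m_j+1}+\theta\sum_k\tau_{jk}(\delta)\,\varepsilon_j^k\zeta^k,\qquad \nu_j=\frac1{12}+\frac16\{\varphi_j,z\}\big|_{z=\delta=0},$$
where $\{\cdot,z\}$ is the Schwarzian derivative.

**Expansion to all orders.** Our small parameter is
$$h=\theta^{-\frac1{2\bar m+1}}+\Delta\,(\Delta/\theta)^{1/\bar m}.$$
It is small when $\theta$ is large and $\ell\ge b\theta-c\,\theta^{1/(\bar m+1)}$ with $c$ small.

**Theorem 1.** *There are $h_0,\delta_0>0$, depending only on $\gamma$, such that for each $M\ge3$, uniformly for $h\le h_0$ and $\delta\le\delta_0$,*
$$\log\mathbb P_\theta(k_{\max}<\ell)=\sum_{j=1}^n\log F(P_j)+\sum_{p=2}^{M-1}E_p+O(h^M).\tag{1.3}$$
*Here $E_p=O(h^p)$ is the explicit finite sum defined in Section 3.3. In particular, with $u_j=u(P_j)$ and $q_j=q(P_j)$,*
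$$\begin{aligned}\log\mathbb P_\theta(k_{\max}<\ell)={}&\sum_j\log F(P_j)-\sum_j\nu_j\varepsilon_j^2\big(u_j^2-|q_j|^2\big)\\&-\sum_{j<j'}\varepsilon_j\varepsilon_{j'}\,\frac{u_ju_{j'}-\operatorname{Re}\big(q_j\bar q_{j'}e^{i(\omega_j-\omega_{j'})}\big)}{2\sin^2\frac{\chi_j-\chi_{j'}}2}+O(h^3).\end{aligned}\tag{1.4}$$

The last sum is the interaction between the cuts. Since the theorem concerns the logarithm, it controls the relative error even where the probability is exponentially small in a power of $\theta$.

**The range of the Tracy–Widom approximation.** Suppose that every $m_j=1$, and write
$$b-D(\chi_j+t)=d_jt^2\big(1+e_jt+f_jt^2+O(t^3)\big).$$
We will find that $\nu_j=\frac1{12}+\frac{e_j^2}8-\frac{f_j}5$. Put
$$\mu_j=\frac{e_j^2}4-\frac{f_j}5,\qquad \kappa=\sum_j\frac{4\mu_j+\nu_j}{16d_j^2}+\sum_{j<j'}\frac1{32d_jd_{j'}\sin^2\frac{\chi_j-\chi_{j'}}2}.$$

**Theorem 2.** *Let every $m_j=1$. Then (1.4) remains true with each $P_j$ replaced by $\zeta^3/3+s_j\zeta$, provided $\sum_j\mu_j\varepsilon_j^2s_j^2u_j$ is subtracted from the right-hand side. As $\theta\to\infty$, the ratio*
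$$\mathbb P_\theta(k_{\max}<\ell)\Big/\prod_jF_3(s_j)$$
*tends to $1$ whenever $\Delta=o(\sqrt\theta)$. If $\Delta\sim y\sqrt\theta$ with $y$ small, its logarithm is $-\kappa y^4+O(y^6)+o(1)$. Hence the range $o(\sqrt\theta)$ is optimal when $\kappa\ne0$.*

The two-cut example of [Wa] has $\gamma_1=1$, $\gamma_2<-\frac18$, and $b-D=8|\gamma_2|(\cos\phi-\cos\chi)^2$. Here $d=8|\gamma_2|\sin^2\chi$, $e=\pm\cot\chi$ and $f=\frac14\cot^2\chi-\frac13$, so
$$\kappa=d^{-2}\Big(\frac1{12}+\frac9{64}\cot^2\chi\Big)>0.$$
As a check, $D=2\cos\phi$ gives $\mu=\frac1{60}$ and $\nu=\frac1{10}$, which is the correction found in [BJ].

**Rate of convergence.** For general orders, the distributions $F_{2m+1}$ give the following uniform approximation.

**Corollary 3.** *For any number of cuts of any orders,*
$$\sup_{\ell\in\mathbb Z}\Big|\mathbb P_\theta(k_{\max}<\ell)-\prod_jF_{2m_j+1}(s_j)\Big|=O\big(\theta^{-\frac2{2\bar m+1}}\big).$$
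*If $n=2$ and $m_1=m_2$, then $O$ cannot be replaced by $o$.*

This proves Walsh's two-cut law, with the optimal rate. It also proves her conjectured law $F_{2m+1}^n$ when all the pairs $(m_j,d_j)$ agree. Some such condition is needed: $D=1-(2+\cos\phi)\sin^2\phi$ gives $F_3(s)F_3(3^{-1/3}s)$, and no rescaling of $F_3^2$ matches both tails of this law.

**Interference at lattice resolution.** Suppose that every $m_j=m$. Put
$$\varepsilon=\theta^{-\frac1{2m+1}},\qquad c_j=\varepsilon_j/\varepsilon,\qquad \mathcal B_j(x,x')=c_j\mathcal A_{2m+1}(c_jx,c_jx').$$
Give the site $k$ the position $x(k)=\varepsilon(k-b\theta)$ and the mark $\xi(k)=(e^{i(k-1/2)\chi_j})_{j\le n}$. The closure $\mathcal T$ of the set of marks is a compact group. We equip $\mathbb R\times\mathcal T$ with Lebesgue measure times normalised Haar measure.

**Theorem 4.** *Let every $m_j=m$, and let $\theta\to\infty$.*

*(i) The marked occupied sites converge in law to the determinantal process on $\mathbb R\times\mathcal T$ with kernel*
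$$\mathcal K(x,\xi;x',\xi')=\sum_j\xi_j\overline{\xi'_j}\,\mathcal B_j(x,x').$$
*Forgetting the marks gives the union of $n$ independent determinantal processes with kernels $\mathcal B_j$. If the $d_j$ are equal, this union is $\alpha$-determinantal with $\alpha=-1/n$.*

*(ii) Fix $r\ge1$ and $x_*\in\mathbb R$. Uniformly over sites $k_1>\dots>k_r$ with $x_a:=x(k_a)\ge x_*$, the probability that these are the $r$ rightmost occupied sites is*
$$\varepsilon^r\Big[\prod_jF_{2m+1}(c_jx_r)\det_{a,a'\le r}\Big(\sum_je^{i\chi_j(k_a-k_{a'})}\mathcal L_j(x_a,x_{a'})\Big)+o(1)\,e^{-x_1-\dots-x_r}\Big],$$
*where $\mathcal L_j=\mathcal B_j(1-\mathcal B_j)^{-1}$ on $L^2(x_r,\infty)$.*

The errors in (ii) sum to $o(1)$, so the approximation holds in total variation on $\{x_r\ge x_*\}$. For two symmetric cuts $\pm\chi$ and $r=2$, the determinant is
$$4\mathcal L(x_1,x_1)\mathcal L(x_2,x_2)-4\cos^2\!\big(\chi(k_1-k_2)\big)\mathcal L(x_1,x_2)^2.$$
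The two rightmost particles thus show fringes at leading order, although they are typically of order $1/\varepsilon$ sites apart.

**Consequence for unitary matrix models.** Let $v_\ell$ be the constant term of the monic orthogonal polynomial of degree $\ell$ for the weight of $Z_\ell$. For real, finitely supported $\gamma$, these numbers satisfy an equation of the discrete Painlevé II hierarchy [CT].

**Corollary 5.** *If every $m_j=m$ and the $s_j$ stay bounded, then*
$$|v_\ell|^2=\Big|\sum_j\varepsilon_j\,q_{2m+1}(s_j)\,e^{i\omega_j}\Big|^2+O(\varepsilon^3).$$

In modulus, the continuum limit is therefore a superposition of $n$ waves with Painlevé amplitudes.

### 1.4 Outline

In the lower tail the norm of $A$ is very close to $1$, so direct perturbation theory for the determinants fails. In Section 2 we show that the boundary derivatives of the resolvent nevertheless grow only polynomially. In Section 3 we express the interaction between the cuts through those derivatives alone, and prove Theorems 1 and 2 and the bound in Corollary 3. Section 4 proves Theorem 4. Section 5 proves Corollary 5 and the optimality in Corollary 3.

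Several ingredients come from earlier work. The resolvent identities are of the kind used in [TW], and the contour form of the determinants follows [BC, CCG]. Formula (2.6) is a version of the first trace identity of Zakharov–Shabat scattering theory [FT]. Proposition 9 is in the spirit of the gluing formulas for tau functions in [GL, CGL]. We prove the versions we need.

## 2. Local models in the lower tail

Let $\vartheta=\pi/(8\bar m+4)$. Let $\Omega$ be the union of the strip $0\le\operatorname{Im}\zeta\le1$ and the sectors $\arg\zeta\in[0,2\vartheta]\cup[\pi-2\vartheta,\pi]$. We say that a real polynomial $P$ of degree $2m+1$, with $1\le m\le\bar m$, has *size* $L\ge2$ if
$$\operatorname{Im}P(\zeta)\ge\Big(\frac{|\zeta|^{2m}}{4m+2}-L\Big)\operatorname{Im}\zeta\qquad(\zeta\in\Omega).\tag{2.1}$$
In this section the positive constants $c,C$ depend only on $\bar m$. Contours run from left to right.

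### 2.1 A priori bounds

**Lemma 6.** *If $P$ has size $L$ and $W=L^{1+1/(2m)}$, then $1-\|A\|^2\ge e^{-CW}$ and $-\log F(P)\le CW^2$.*

*Proof.* Plancherel's formula on the line $\operatorname{Im}\zeta=1/L$, together with (2.1), bounds the Hilbert–Schmidt norm:
$$\|A\|_2^2=\int_0^\infty x|\mathrm{Ai}_P(x)|^2dx\le L\int_{\mathbb R}e^{2x/L}|\mathrm{Ai}_P(x)|^2dx\le CW.$$

Take a unit vector $f\in L^2(0,\infty)$ and set $\hat f(\zeta)=\int_0^\infty e^{iy\zeta}f(y)dy$. Define
$$g(x)=\int_0^\infty\mathrm{Ai}_P(x+y)f(y)\,dy=\frac1{2\pi}\int e^{iP+ix\zeta}\hat f\,d\zeta.$$
Plancherel's formula on $\mathbb R$ gives $\int_{\mathbb R}|g|^2=1$. On $\mathbb R+i/L$ it gives $\int e^{2x/L}|g|^2\le e^2$, whence $\int_{2L}^\infty|g|^2\le e^{-2}$. We must bound $1-\|Af\|^2=\int_{-\infty}^0|g|^2$ from below, and may assume that it is less than $\frac14$. Then $|g(x_0)|\ge(4L)^{-1/2}$ for some $x_0\in[0,2L]$.

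Move the contour to $\operatorname{Im}\zeta=\frac12+|\operatorname{Re}\zeta|\tan\vartheta$, which lies in $\Omega$. This shows that $g$ is entire. For complex $|x|\le4L$ the integrand is at most $\exp(5L|\zeta|-c|\zeta|^{2m+1})$, so $|g|,|g'|\le e^{CW}$ there.

In this disc slit along $[-L,0]$, the harmonic measure of the slit seen from $x_0$ is at least $c$, by scale invariance. The two-constants theorem gives $\max_{[-L,0]}|g|\ge e^{-CW}$. The bound on $g'$ then gives $\int_{-L}^0|g|^2\ge e^{-CW}$, with a larger $C$. This proves the first claim.

Each eigenvalue $t$ of $AA^*$ therefore satisfies $-\log(1-t)\le CWt$. Summing over the eigenvalues proves the second claim. ∎

Now put
$$\mathbf A=\begin{pmatrix}0&A\\A^*&0\end{pmatrix},\qquad \sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad R=\mathbf A(1-\mathbf A)^{-1}=\mathbf A+\mathbf A(1-\mathbf A)^{-1}\mathbf A.\tag{2.2}$$
Then $F(P)=\det(1-\mathbf A)$. The $2\times2$ kernel $R(x,y)$ is smooth and decays faster than any exponential. Write
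$$R^{kl}=\partial_x^k\partial_y^lR(0,0),$$
and call $k+l+1$ the *weight* of $R^{kl}$.

The operation $\mathcal DB=\sigma\,\partial_xB+\partial_yB\,\sigma$ annihilates $\mathbf A$. Applying it to $R=\mathbf A+\mathbf AR$ and integrating by parts gives $(1-\mathbf A)\mathcal DR=\mathbf A(x,0)\sigma R(0,y)$. Hence
$$\sigma\,\partial_xR(x,y)+\partial_yR(x,y)\,\sigma=R(x,0)\,\sigma\,R(0,y).\tag{2.3}$$

Replacing $P$ by $P+2v\zeta$ amounts to letting $\mathbf A$ act on $(v,\infty)$. The standard formulas for a moving endpoint are
$$\partial_v\log\det(1-\mathbf A)=\operatorname{tr}R(v,v),\qquad \partial_vR(x,y)=-R(x,v)R(v,y).$$
They show that differentiation along $P+s\zeta$ turns $R^{kl}$ into a polynomial in the boundary derivatives whose weight is larger by one. Together with (2.3), they give
$$R^{00}=\begin{pmatrix}u&q\\\bar q&u\end{pmatrix},\qquad \partial_su=-|q|^2.\tag{2.4}$$
In particular $u\ge0$, and $u$ is non-increasing in $s$. Thus $Lu(P)\le-\log F(P-L\zeta)$. Since $P-L\zeta$ has size $2L$, Lemma 6 gives
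$$u(P)\le CL^{1+1/m}.\tag{2.5}$$

### 2.2 Boundary derivatives of the resolvent

**Lemma 7.** *If $P$ has size $L$, then for all $k,l\ge0$,*
$$\|R^{kl}\|\le\Big[C\big(L^{1+1/m}+(k+l)^{\frac1{2m+1}}\big)\Big]^{k+l+1}.$$

*Proof.* Let $\alpha(x)=R_{11}(x,0)$ and $\beta(x)=R_{21}(x,0)$. The other entries of $R(x,0)$ and $R(0,x)$ are these functions or their conjugates. Introduce the entire functions
$$X(\zeta)=1+\int_0^\infty\alpha(x)e^{-ix\zeta}dx,\qquad Y(\zeta)=\int_0^\infty\beta(x)e^{ix\zeta}dx,$$
$$\tilde X=X-e^{iP}Y,\qquad \tilde Y=Y-e^{-iP}X.$$
For any $y>0$, the equation $R=\mathbf A+\mathbf AR$ reads
$$\alpha(x)=\frac1{2\pi}\int_{\mathbb R+iy}e^{iP+ix\zeta}Y\,d\zeta,\qquad \beta(x)=\frac1{2\pi}\int_{\mathbb R-iy}e^{-iP-ix\zeta}X\,d\zeta.\tag{$*$}$$

*Step 1: a positive harmonic function.* By $(*)$, the expression
$$1-\frac1{2\pi i}\int_{\mathbb R+iy}\frac{e^{iP(t)}Y(t)}{t-\zeta}\,dt$$
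equals $X(\zeta)$ below the line of integration, and hence equals $\tilde X(\zeta)$ above it. Also $Y\to0$ at infinity in the closed upper half-plane, and $e^{iP}$ is bounded on horizontal strips there. Since $y$ is arbitrary, $\tilde X\to1$ at infinity in that closed half-plane. In the same way, $X\to1$ and $\tilde Y\to0$ in the closed lower half-plane.

Write $X^*(\zeta)=\overline{X(\bar\zeta)}$. The function
$$XX^*-YY^*=X^*\tilde X-Y\tilde Y^*$$
is invariant under $*$ and tends to $1$ in the closed upper half-plane. By Liouville's theorem it equals $1$. On $\mathbb R$ we therefore have $|X|^2=1+|Y|^2$, and
$$\operatorname{Re}(X^*\tilde X)\ge|X|^2-|X||Y|\ge\tfrac12.$$
The maximum principle extends the bound $\operatorname{Re}(X^*\tilde X)\ge\frac12$ to the upper half-plane, so $X^*$ has no zeros there.

It follows that $H=\log|X^*|$ is the Poisson integral of its non-negative boundary values. Since $X^*(iy)=1+u/y+O(y^{-2})$, we obtain
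$$\int_{\mathbb R}H(t+iy)\,dt=\pi u\quad(y\ge0),\qquad 0\le H(\zeta)\le\frac u{\operatorname{Im}\zeta}.\tag{2.6}$$
Extend $H$ by $H(\bar\zeta)=H(\zeta)$. The maximum principle, applied to $Y/X^*$ and $\tilde X/X^*$, gives $|Y|,|\tilde X|\le2e^H$ in the upper half-plane. Likewise $|X|,|\tilde Y|\le2e^H$ in the lower half-plane.

*Step 2: bounds outside a disc.* Let $\rho=C_1(L^{1+1/m}+w^{1/(2m+1)})$, where $w=k+l$ and $C_1$ is large. Take $|\zeta|\ge\rho$.

If $|\operatorname{Im}\zeta|\ge|\zeta|\sin\vartheta$, then $H(\zeta)\le C$ by (2.5) and (2.6). In this region $Y$ and $\tilde X$ are therefore bounded above the real axis, and $X$ and $\tilde Y$ are bounded below it.

Otherwise, the disc of radius $r=|\zeta|\sin\vartheta$ about $\zeta$ lies in $\Omega\cup\{\bar t:t\in\Omega\}$. By (2.1), $|e^{iP}|\le1$ on its upper part and $|e^{-iP}|\le1$ on its lower part. Hence $|X|,|Y|\le4e^H$ on the whole disc. Subharmonicity and (2.6) give
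$$\log|X(\zeta)|,\ \log|Y(\zeta)|\le\log4+\frac{2r\cdot\pi u}{\pi r^2}\le C.$$

*Step 3: derivatives.* Let $p\le w$. By $(*)$,
$$\alpha^{(p)}(0)=\frac1{2\pi}\int(i\zeta)^pe^{iP}Y\,d\zeta.$$
Use the contour consisting of the rays $\arg\zeta=\pi-\vartheta$ and $\arg\zeta=\vartheta$ for $|\zeta|\ge\rho$, together with a path joining their endpoints. The rays contribute at most
$$C\int_\rho^\infty t^pe^{-ct^{2m+1}}dt\le C\rho^{p+1},$$
because $t^pe^{-ct^{2m+1}/2}$ decreases for $t\ge\rho$.

On the joining path write $e^{iP}Y=X-\tilde X$. Move the integral of $X$ to the arc of $|\zeta|=\rho$ through $-i\rho$, and that of $\tilde X$ to the arc through $i\rho$. Step 2 bounds both by $C\rho^{p+1}$. The same argument with $e^{-iP}X=Y-\tilde Y$ bounds $\beta^{(p)}(0)$.

Finally, (2.3) gives $\|R^{k,l+1}\|\le\|R^{k+1,l}\|+\|R^{k0}\|\|R^{0l}\|$. By induction on $l$ we get $\|R^{kl}\|\le C(l+1)\rho^{k+l+1}$, which proves the lemma. ∎

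### 2.3 Polynomial perturbations of the Cauchy kernel

Let $\Pi_1,\dots,\Pi_n$ define local models with $\|A\|<1$. Let $\Gamma_+$ be a contour in the upper half-plane with ends in the directions $\pi-\vartheta$ and $\vartheta$, and let $\Gamma_-$ be its mirror image. On $\Gamma_\pm$, let $\psi_j^\pm$ be a measurable square root of $\frac1{2\pi}e^{\pm i\Pi_j(z)}\,dz/|dz|$. Given polynomials
$$g_{jj'}(z,z')=\sum_{k,l<N}\mathcal G_{jj'}^{kl}\,(iz)^k(-iz')^l,$$
define $T:L^2(\Gamma_-)^n\to L^2(\Gamma_+)^n$ by
$$T_{jj'}(z,z')=\psi_j^+(z)\Big(\frac{i\,\mathbf 1_{j=j'}}{z-z'}+g_{jj'}(z,z')\Big)\psi_{j'}^-(z').\tag{2.7}$$
Let $\mathcal R$ be the matrix of size $2nN$ that is block diagonal in $j$, with entries $R^{kl}(\Pi_j)$. In the same $2\times2$ decomposition as (2.2), put $\mathbf G=\operatorname{diag}(\mathcal G^t,\mathcal G)$. The superscript $t$ denotes transposition without conjugation.

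**Lemma 8.** *We have $\det(1-TT^t)=\prod_jF(\Pi_j)\cdot\det(1-\mathcal R\mathbf G)$.*

*Proof.* On the $j$th summand of $\bigoplus_j(L^2(0,\infty)\oplus\mathbb C^N)$, define the Hilbert–Schmidt operators
$$U_\pm(f,v)(z)=\psi_j^\pm(z)\Big(\int_0^\infty e^{\pm ixz}f(x)\,dx+\sum_kv_k(\pm iz)^k\Big).$$
Then $T=U_+(1\oplus\mathcal G)U_-^t$. The operator $U_+^tU_+$ has blocks
$$\mathrm{Ai}_{\Pi_j}(x+y),\qquad \mathrm{Ai}_{\Pi_j}^{(l)}(x),\qquad \mathrm{Ai}_{\Pi_j}^{(k)}(y),\qquad \mathrm{Ai}_{\Pi_j}^{(k+l)}(0),$$
and $U_-^tU_-$ has the conjugate blocks. By cyclicity,
$$\det(1-TT^t)=\det\left(1-\begin{pmatrix}0&U_+^tU_+\\U_-^tU_-&0\end{pmatrix}\begin{pmatrix}1\oplus\mathcal G^t&0\\0&1\oplus\mathcal G\end{pmatrix}\right).$$
The block acting on the $L^2$ summands is $\bigoplus_j(1-\mathbf A_j)$. By (2.2), its Schur complement is $1-\mathcal R\mathbf G$. ∎

We record one consequence. Replacing $P$ by $P+tQ$, with $\deg Q<2m$, multiplies the Cauchy kernel in (2.7) by $e^{it(Q(z)-Q(z'))/2}$. Up to $O(t^3)$ in Hilbert–Schmidt norm, this adds a polynomial $g$. Lemma 8 therefore implies:

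> **(D)** For $r=1,2$, the derivative $\partial_t^r\log F(P+tQ)|_{t=0}$ is a universal polynomial in the coefficients of $Q$ and the entries of finitely many $R^{kl}$. It is homogeneous of degree $r$ in $Q$, and each monomial contains an entry of some $R^{kl}$.

## 3. Edge asymptotics for multi-cut Fermi seas

From now on constants may depend on $\gamma$. We assume $h\le h_0$ and $\delta\le\delta_0$. Taking $h_0$ small forces $\theta$ to be large and $\Delta\le\sqrt\theta$.

### 3.1 The size of the local models

Fix $j$, omit it from the notation, and let $t_k$ be the coefficient of $\zeta^k$ in $P$. Differentiating (1.2) in $\delta$ at $\delta=0$ gives $w'(0)=\chi$ and $\tau_1'(0)=1$. Since $\delta=ds\varepsilon^{2m}$, we have
$$\theta w=\omega+O(\theta\delta^2),\qquad t_1=s+O(|s\delta|),\qquad t_k=O(|s|\varepsilon^{k-1})\quad(2\le k<2m).\tag{3.1}$$

For these $k$, Young's inequality gives $|t_k||\zeta|^{k-1}\le C|\delta|^{1/(2m)}(|s|+|\zeta|^{2m})$. Also $|\operatorname{Im}\zeta^k|\le k|\zeta|^{k-1}\operatorname{Im}\zeta$ in the upper half-plane. In the two sectors of $\Omega$ we have $\operatorname{Im}\zeta^{2m+1}\ge|\zeta|^{2m}\operatorname{Im}\zeta$, and the rest of $\Omega$ is bounded. For small $|\delta|$ it follows that
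$$\operatorname{Im}P(\zeta)\ge\Big(\frac{|\zeta|^{2m}}{4m+2}+s-\frac{|s|}2-C\Big)\operatorname{Im}\zeta\qquad(\zeta\in\Omega).\tag{3.2}$$
Thus $P$ has size $L=C+2\varepsilon\Delta$. The definition of $h$ and Lemma 6 give
$$\varepsilon L^{1+1/m}\le Ch,\qquad -\log F(P)\le C(1+\Delta h)\le C\sqrt\theta.\tag{3.3}$$

If $s\ge0$, then (3.2) gives $|\mathrm{Ai}_P^{(k)}(x)|\le C_ke^{-x-s/2}$, and Lemma 6 gives $\|(1-\mathbf A)^{-1}\|\le C$. Combining these facts with (2.2) and Lemma 7, we obtain for either sign of $s$
$$\|R^{kl}\|\le C_{kl}\,L^{(1+1/m)(k+l+1)}\,e^{-\max(s,0)/2}.\tag{3.4}$$
These bounds also hold along the segment joining $P$ to $\frac{\zeta^{2m+1}}{2m+1}+s\zeta$, since (3.2) does.

### 3.2 Gluing the local models

Choose $\rho$ and $\delta_0$ so that the $\varphi_j$ are univalent on $|z|<3\rho$, with disjoint images modulo $2\pi$, whenever $|\delta|\le\delta_0$. Then
$$g_{jj'}(z,z')=\frac{i\sqrt{\varphi_j'(z)\varphi_{j'}'(z')}}{2\sin\frac{\varphi_j(z)-\varphi_{j'}(z')}2}-\frac{i\,\mathbf 1_{j=j'}}{z-z'}\tag{3.5}$$
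is holomorphic and bounded for $|z|,|z'|\le2\rho$. Its Taylor coefficients, normalised as in Section 2.3, satisfy $|\mathcal G_{jj'}^{kl}|\le C(2\rho)^{-k-l}$.

Put $\Phi(\phi)=\ell\phi-\theta G(\phi)$ and
$$\Pi_j(z)=\Phi(\varphi_j(z))=\theta w_j+P_j(z/\varepsilon_j).$$
By scaling, $F(\Pi_j)=F(P_j)$ and
$$R^{kl}(\Pi_j)=\varepsilon_j^{k+l+1}\,e^{i\theta w_j\sigma/2}R^{kl}(P_j)\,e^{-i\theta w_j\sigma/2}.\tag{3.6}$$
Form $\mathcal R$ and $\mathbf G$ from these data, keeping the indices $k,l<N=\lfloor\eta\theta\rfloor$.

**Proposition 9.** *For each sufficiently small $\eta>0$ there is $c>0$ such that, for large $\theta$,*
$$\mathbb P_\theta(k_{\max}<\ell)=\prod_jF(P_j)\,\Big[\det(1-\mathcal R\mathbf G)+O(e^{-c\theta})\Big].$$

*Proof. Contours.* For a constant $\rho_0\in(0,\rho/2]$, to be chosen last, take
$$\Gamma_+=\big\{x+i\big(\theta^{-1}+\max(|x|-\rho_0,0)\tan\vartheta\big):x\in\mathbb R\big\}.$$
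The constants $c,C$ below do not depend on $\rho_0$, although the threshold for $\theta$ does.

We have $\Gamma_+\subset\varepsilon_j\Omega$, and on the latter set (3.2) gives
$$\operatorname{Im}\Pi_j(z)\ge\big(c\theta|z|^{2m_j}-C\sqrt\theta\big)\operatorname{Im}z.\tag{3.7}$$
Hence $|e^{i\Pi_j}|\le2$ on $\Gamma_+$, and $|e^{i\Pi_j}|\le e^{-c\theta|z|^{2m_j+1}}$ on its part with $|z|\ge\rho$.

We complete the arcs $\varphi_j(\Gamma_+\cap\{|z|\le\rho\})$ to a contour $C_+$ that runs once around the cylinder $\mathbb C/2\pi\mathbb Z$, above the real axis. From each endpoint, follow the image of $|z|=\rho$ down to a small fixed height $y_*$, and then continue horizontally. On the added curved pieces, (3.7) gives $\operatorname{Im}\Phi\ge c\theta$. The horizontal pieces stay away from the maximisers of $D$, so on them
$$\operatorname{Im}\Phi(t+iy_*)=\theta\big[y_*(b+\delta-D(t))+O(y_*^3)\big]\ge c\theta.$$
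Let $C_-$ be the mirror image of $C_+$.

*An exact formula.* By (1.1), $\mathbb P_\theta(k_{\max}<\ell)=\det(1-BB^*)$, where
$$B(a,a')=J_{\ell+1+a+a'}=\frac1{2\pi}\int_{C_+}e^{i\Phi(\phi)+i(a+a'+1)\phi}d\phi\qquad(a,a'\ge0).$$
Factor $B$ and $B^*$ as in Lemma 8, and use
$$\sum_{a\ge0}e^{i(a+1/2)(\phi-\phi')}=\frac i{2\sin\frac{\phi-\phi'}2}.$$
The probability becomes $\det(1-T_1T_1^t)$. Here $T_1$ has this last kernel on $C_+\times C_-$, multiplied by square roots of the weights $\frac1{2\pi}e^{\pm i\Phi}d\phi/|d\phi|$.

*Comparison.* Let $T_2$ be the restriction of $T_1$ to the original arcs and their mirror images. The unweighted kernel is $O(\theta)$, so $\|T_1-T_2\|_2\le e^{-c\theta}$. After the changes of variables $\phi=\varphi_j(z)$, the operator $T_2$ is (2.7) with $g$ given by (3.5), restricted to $|z|,|z'|\le\rho$. The choices of square roots do not affect the determinant.

Let $T_3$ be (2.7) on the whole of $\Gamma_\pm$, with $g$ replaced by its Taylor polynomial $g^N$. For $|z|,|z'|\le\rho$ we have $|g-g^N|\le C2^{-N}$. Everywhere we have
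$$|g^N(z,z')|\le C\max(1,|z|/\rho)^N\max(1,|z'|/\rho)^N.$$
For small $\eta$, the decay of the weights on $|z|\ge\rho$ dominates this growth. Hence $\|T_2-T_3\|_2\le e^{-c\theta}$. Moreover,
$$\|T_2\|_2^2\le C\iint_{|z|,|z'|\le\rho}\frac{|dz||dz'|}{|z-z'|^2}\le C\int_{\Gamma_+\cap\{|z|\le\rho\}}\frac{|dz|}{\operatorname{Im}z}\le C(\rho_0\theta+\log\theta).$$

For trace-class operators $V,V'$ we have [Si, Theorem 3.4]
$$|\det(1-V)-\det(1-V')|\le\|V-V'\|_1\,e^{1+\|V\|_1+\|V'\|_1}.$$
The determinants for $T_1$ and $T_3$ thus differ by at most $\theta^Ce^{-c\theta+C\rho_0\theta}$. Choose $\rho_0$ so that this is exponentially small. Lemma 8 evaluates the determinant for $T_3$. By (3.3), the error remains exponentially small after division by $\prod_jF(P_j)$. ∎

### 3.3 The expansion: proof of Theorem 1

Expand
$$\log\det(1-\mathcal R\mathbf G)=-\sum_{r\ge1}\frac1r\operatorname{tr}(\mathcal R\mathbf G)^r\tag{3.8}$$
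in matrix entries. **Define $E_p$ to be the sum of the terms in which the weights of the factors (3.6) add up to $p$.** This is a finite sum, independent of $N$ once $N\ge p$. It is a polynomial in the $\varepsilon_j$, the entries of the $R^{kl}(P_j)$, the phases $e^{\pm i\theta w_j}$ and the Taylor coefficients of (3.5).

**Remainders.** Use Lemma 7, (3.3) and the bound on $\mathcal G^{kl}$. The terms of $\operatorname{tr}(\mathcal R\mathbf G)^r$ with successive weights $p_1,\dots,p_r$ have total modulus at most $a_{p_1}\cdots a_{p_r}$, where
$$a_p=\Big[C\big(h+(p/\theta)^{\frac1{2\bar m+1}}\big)\Big]^p\qquad(p\le2N)$$
and $C$ is independent of $\eta$. Take $\eta$ and $h_0$ so small that the bracket is at most $\frac14$. Then $\sum a_p\le\frac13$, and (3.8) converges absolutely.

The bracket is also at most $Ch(1+p^{1/3})$. Thus $a_p=O(h^p)$ for each fixed $p$, and
$$\sum_{p\ge M}a_p\le\sum_{p\ge M}4^{M-p}\big[Ch(1+p^{1/3})\big]^M=O(h^M).$$
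The products containing a factor of weight at least $M$ therefore contribute $O(h^M)$. In the other products we use $a_p\le(C_Mh)^p$. Those of total weight at least $M$ contribute $O(h^M)$ when $C_Mh\le\frac14$. For larger $h$ the same bound holds because the whole sum is bounded.

Finally $E_1=0$, because $g_{jj}$ is antisymmetric and so vanishes at the origin. Proposition 9 now gives (1.3).

**The term of weight two.** Taylor expansion of (3.5) gives
$$g_{jj}(z,z')=\frac{iS_j}{12}(z-z')+\cdots,\qquad S_j=\tfrac12\varphi_j'(0)^2+\{\varphi_j,z\}|_{z=0}.$$
Hence $\mathcal G_{jj}^{10}=\mathcal G_{jj}^{01}=S_j/12$. By (2.3) and (2.4), $\operatorname{tr}(R^{10}+R^{01})=2(u^2-|q|^2)$. The term $r=1$ in (3.8) therefore contributes
$$-\frac16\sum_jS_j\varepsilon_j^2\big(u_j^2-|q_j|^2\big).$$

For $j\ne j'$ write $g_{jj'}(0,0)=i\varkappa_{jj'}$. Then $\varkappa_{j'j}=-\varkappa_{jj'}$, and the corresponding block of $\mathbf G$ is $-i\varkappa_{jj'}\sigma$. The term $r=2$ contributes
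$$-\sum_{j<j'}\varkappa_{jj'}^2\operatorname{tr}\big(R^{00}(\Pi_j)\,\sigma\,R^{00}(\Pi_{j'})\,\sigma\big)=-2\sum_{j<j'}\varkappa_{jj'}^2\varepsilon_j\varepsilon_{j'}\Big(u_ju_{j'}-\operatorname{Re}\big(q_j\bar q_{j'}e^{i\theta(w_j-w_{j'})}\big)\Big).$$

To obtain (1.4), evaluate $S_j$ and $\varkappa_{jj'}$ at $\delta=0$ and replace $\theta w_j$ by $\omega_j$. By (3.1), this changes the coefficients by $O(|\delta|+\theta\delta^2)$. If $\delta\le0$, that is $O(h)$. If $\delta>0$, it is $O(\varepsilon_j(s_j+s_j^2))$, and the exponential in (3.4) absorbs the powers of $s_j$. In both cases the total change is $O(h^3)$. ∎

### 3.4 Cuts of order one: proof of Theorem 2

We again omit $j$. At $\delta=0$, writing $\varphi=\chi+t$, equation (1.2) reads
$$z^3=t^3\big(1+\tfrac34et+\tfrac35ft^2+\cdots\big).$$
Inverting gives $t=z+p_2z^2+p_3z^3+\cdots$, with $p_2=-\frac e4$ and $p_3=\frac{3e^2}{16}-\frac f5$. The Schwarzian derivative at $0$ is $6(p_3-p_2^2)$, which gives the stated value of $\nu$.

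In this coordinate, and up to an additive constant, the phase for small $\delta$ is
$$\frac{dz^3}3+\delta\big(z+p_2z^2+p_3z^3+O(z^4)\big).$$
The difference of its two critical values determines $\tau_1$. A translation and a dilation bring the cubic part to normal form, with linear coefficient $\delta-(p_2^2+p_3)\delta^2/d+O(\delta^3)$. The critical points are $\pm\sqrt{-\delta/d}+O(\delta)$, so the remaining terms change the difference of critical values by $O(|\delta|^{7/2})$, and hence change $\tau_1$ by $O(\delta^3)$. Since $p_2^2+p_3=\mu$, we obtain
$$t_1=s-\mu\varepsilon^2s^2+O(\varepsilon^4|s|^3).$$

Expand (1.4) about $t_1=s$. Each derivative in $s$ raises the weight by one, so (3.4) bounds the remainders. The only new term that is not $O(h^3)$ is $-\mu\varepsilon^2s^2u$, which comes from $\log F(P)$. This proves the first assertion.

Here $h=\theta^{-1/3}+\Delta^2/\theta$, and all the corrections are $O(h^2)$. The ratio therefore tends to $1$ when $\Delta=o(\sqrt\theta)$ and $\delta\le\delta_0$. For $\delta>\delta_0$ its numerator and denominator both tend to $1$, by monotonicity.

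If $\Delta\sim y\sqrt\theta$, then $u\sim s^2/4$ and $q^2\sim-s/2$ [HM] give
$$\varepsilon_ju_j\to\frac{y^2}{4d_j},\qquad \varepsilon_js_j^2\to\frac{y^2}{d_j},\qquad \varepsilon_jq_j\to0,\qquad h\to y^2.$$
Substitution yields $-\kappa y^4+O(y^6)+o(1)$. ∎

### 3.5 The bound in Corollary 3

Write $P_j=P^0+Q$, where $P^0=\frac{\zeta^{2m_j+1}}{2m_j+1}+s_j\zeta$. By (3.1), the coefficients of $Q$ are $O(\varepsilon_j(1+s_j^2))$, and those of its odd part are $O(\varepsilon_j^2(1+s_j^2))$.

The substitution $P(\zeta)\mapsto-P(-\zeta)$ conjugates $\mathrm{Ai}_P$ and so preserves $F$. The derivative of $\log F$ at $P^0$ in any even direction therefore vanishes. Taylor's formula, (D) and (3.4) give
$$\log F(P_j)-\log F_{2m_j+1}(s_j)=O\big(\varepsilon_j^2(1+|s_j|)^Ce^{-\max(s_j,0)/2}\big).$$

Put $\bar\varepsilon=\theta^{-1/(2\bar m+1)}$ and $\bar s=\bar\varepsilon\Delta$, so that $h=\bar\varepsilon(1+\bar s^{1+1/\bar m})$. For $\bar s\le\log^2\theta$ and $\delta\le\delta_0$, Theorem 1 now gives
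$$\mathbb P_\theta(k_{\max}<\ell)=\prod_jF_{2m_j+1}(s_j)\,\Big[1+O\big(\bar\varepsilon^2(1+\bar s)^C\big)\Big].$$
For $s<0$ we have
$$F_{2m+1}(s)\le e^{-\|A\|_2^2}\le\exp\Big(-|s|\int_0^\infty\mathrm{Ai}_{2m+1}^2\Big).$$
The product is therefore at most $e^{-c\bar s}$, and the absolute error is $O(\bar\varepsilon^2)$. At the two ends of this range of $\ell$, both distribution functions are within $O(\bar\varepsilon^2)$ of $0$ and of $1$ respectively. Monotonicity covers all other $\ell$. ∎

## 4. Edge statistics at lattice resolution

This section proves Theorem 4. It is independent of Sections 2 and 3.

**The oscillating kernel.** We first extend the saddle point computation of [Wa, Section 3.2] to $n$ cuts, with a summable error. Evaluate $J_k$ on the line $\operatorname{Im}\phi=\varepsilon$. Taylor's formula for $D$ gives
$$\theta\operatorname{Im}\big(b\phi-G(\phi)\big)\ge c\,\big(\varepsilon^{-1}\operatorname{dist}(\operatorname{Re}\phi,\{\chi_j\})\big)^{2m}-C.$$
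Near $\chi_j$, put $\phi=\chi_j+\varepsilon\zeta$. The factor depending on $k$ has modulus $e^{-x(k)}$. After removing a constant phase, the remaining factor converges in $L^1(\mathbb R+i)$ to $e^{id_j\zeta^{2m+1}/(2m+1)}$, by dominated convergence. Hence, uniformly in $k$,
$$\varepsilon^{-1}J_k=\sum_jc_je^{ik\chi_j-i\theta G(\chi_j)}\mathrm{Ai}_{2m+1}(c_jx(k))+o(1)e^{-x(k)}.$$

Insert this into (1.1). The terms with $j=j'$ are Riemann sums. Those with $j\ne j'$ contain the factor $e^{ia(\chi_j-\chi_{j'})}$, and summation by parts makes them smaller by a factor $O(\varepsilon)$. Uniformly for $x(k),x(k')\ge x_*$, we obtain
$$\varepsilon^{-1}K(k,k')=\mathcal K\big(x(k),\xi(k);x(k'),\xi(k')\big)+o(1)e^{-x(k)-x(k')}.\tag{4.1}$$
Both kernels are $O(e^{-x-x'})$ in this region. By Hadamard's inequality, their $p\times p$ principal minors are at most
$$C^pp^{p/2}\prod_ae^{-2x_a}.\tag{4.2}$$

**The limit process.** The sequence $\xi(k)$ is an orbit of a minimal rotation of $\mathcal T$, so it equidistributes uniformly over long intervals. Let $f:\mathbb R\times\mathcal T\to[0,1]$ be continuous and vanish for $x<x_*$. By (4.1) and equidistribution, the Fredholm series for
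$$\mathbb E\prod_{k\text{ occupied}}\big(1-f(x(k),\xi(k))\big)$$
converges term by term to that of $\det(1-f\mathcal K)$. The bound (4.2) justifies summing the series.

The characters $\xi\mapsto\xi_j$ are distinct, and hence orthonormal in $L^2(\mathcal T)$. Thus $\mathcal K$ is unitarily equivalent to $\mathcal B_1\oplus\dots\oplus\mathcal B_n\oplus0$. It is a locally trace-class projection and defines a determinantal process, which is the limit.

If $f$ depends only on $x$, it respects this decomposition, and
$$\det(1-f\mathcal K)=\prod_j\det(1-f\mathcal B_j).$$
For equal $d_j$ this is $\det(1+\alpha f\,n\mathcal B_1)^{-1/\alpha}$ with $\alpha=-1/n$, the generating functional of an $\alpha$-determinantal process. This proves (i).

**The local limit.** By inclusion–exclusion, the probability in (ii) is
$$\sum_{p\ge0}\frac{(-1)^p}{p!}\sum_{k_{r+1},\dots,k_{r+p}>k_r}\ \det_{a,a'\le r+p}K(k_a,k_{a'}).$$
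Insert (4.1) and expand the determinant. Each summation variable carries a character $\xi_j\bar\xi_{j'}$, multiplied by a smooth function that decays exponentially together with its derivative. Riemann summation when $j=j'$, and summation by parts otherwise, replace each rescaled sum by an integral over $(x_r,\infty)\times\mathcal T$. The error is $o(1)\varepsilon^r\prod_{a\le r}e^{-2x_a}$, uniformly in $k_1,\dots,k_r$, and (4.2) allows us to sum over $p$.

The resulting series is Fredholm's minor of order $r$. On $L^2((x_r,\infty)\times\mathcal T)$, it equals $\det(1-\mathcal K)$ times the $r\times r$ determinant of the kernel of $\mathcal K(1-\mathcal K)^{-1}$ at the given marked points. By the decomposition above, the first factor is $\prod_jF_{2m+1}(c_jx_r)$ and the kernel is $\sum_j\xi_j\overline{\xi'_j}\mathcal L_j$. This proves (ii). ∎

## 5. Unitary matrix models at a multi-cut transition

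**Proof of Corollary 5.** We use the classical identity
$$1-|v_\ell|^2=\frac{Z_{\ell+1}Z_{\ell-1}}{Z_\ell^2},$$
and take the second difference of (1.4) in $\ell$.

Regard $\ell$ as a real variable in $P_j$. The coefficients of $P_j$ satisfy $\partial_\ell t_k=\varepsilon_j\mathbf 1_{k=1}+O(\varepsilon^2)$ and $\partial_\ell^2t_k=O(\varepsilon^3)$. The quantities $F$, $u$ and $q$ depend smoothly on them. Write $\hat q_j=q_{2m+1}(s_j)$, so that $q_j=\hat q_j+O(\varepsilon)$.

By (2.4), the second difference of $\log F(P_j)$ is $-\varepsilon_j^2\hat q_j^2+O(\varepsilon^3)$. The non-oscillating corrections contribute $O(\varepsilon^3)$. On $e^{i(\omega_j-\omega_{j'})}$, the second difference acts as multiplication by $-4\sin^2\frac{\chi_j-\chi_{j'}}2$. Hence
$$-\log(1-|v_\ell|^2)=\sum_j\varepsilon_j^2\hat q_j^2+2\sum_{j<j'}\varepsilon_j\varepsilon_{j'}\hat q_j\hat q_{j'}\cos(\omega_j-\omega_{j'})+O(\varepsilon^3),$$
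which proves the claim. ∎

**Optimality in Corollary 3.** Let $n=2$ and $m_1=m_2=m$. By the same computation, for bounded $s_j$ the second difference of $\log\mathbb P_\theta(k_{\max}<\ell)-\sum_j\log F_{2m+1}(s_j)$ is
$$-2\varepsilon_1\varepsilon_2\hat q_1\hat q_2\cos(\omega_1-\omega_2)+O(\varepsilon^3).\tag{5.1}$$
The function $q_{2m+1}$ is real analytic, and by (2.4) it is not identically zero. We can therefore let $\varepsilon(\ell-b\theta)$ tend to a point at which $\hat q_1\hat q_2\neq0$.

If $\chi_1-\chi_2\not\equiv\pi$ modulo $2\pi$, the cosine is bounded away from zero for at least one of any two consecutive values of $\ell$. Otherwise it equals $\pm1$ along a sequence $\theta\to\infty$ with $\theta(G(\chi_1)-G(\chi_2))\in\pi\mathbb Z$. So (5.1) is not $o(\varepsilon^2)$. It would be $o(\varepsilon^2)$ if the supremum in Corollary 3 were. ∎

## 6. Conclusion and perspectives

Near the edge, the cuts of a split Fermi sea contribute independently to the distribution of $k_{\max}$ only at leading order. Up to an exponentially small error, their interaction is the finite determinant of Proposition 9. For cuts of order one, the pair interaction becomes of order one at distance $\sqrt\theta$ below the edge. For cuts of equal order, interference is already present at leading order when individual sites are resolved.

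Some questions remain open. For cuts of higher order, our estimate in the full range is stated in terms of $F(P_j)$, and we have not determined the largest range in which $F(P_j)$ may be replaced by $F_{2m_j+1}(s_j)$. Theorem 4 does not cover cuts of unequal orders. For cuts of order one, we have not treated the distances $\sqrt\theta\ll\Delta\ll\theta$. There we expect the cosine in (1.4) to match the first harmonic of a theta function of the kind found in [BDE, BG].

## References

- [AGV] V. I. Arnold, S. M. Gusein-Zade, A. N. Varchenko, *Singularities of Differentiable Maps I*, Birkhäuser, 1985.
- [BBW] D. Betea, J. Bouttier, H. Walsh, *Multicritical Schur measures and higher-order analogues of the Tracy–Widom distribution*, arXiv:2307.05303.
- [BC] M. Bertola, M. Cafasso, *The transition between the gap probabilities from the Pearcey to the Airy process; a Riemann–Hilbert approach*, arXiv:1005.4083.
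- [BDE] G. Bonnet, F. David, B. Eynard, *Breakdown of universality in multi-cut matrix models*, J. Phys. A 33 (2000).
- [BDJ] J. Baik, P. Deift, K. Johansson, *On the distribution of the length of the longest increasing subsequence of random permutations*, J. Amer. Math. Soc. 12 (1999).
- [BG] G. Borot, A. Guionnet, *Asymptotic expansion of matrix models in the multi-cut regime*, Forum Math. Sigma 12 (2024).
- [BJ] J. Baik, R. Jenkins, *Limiting distribution of maximal crossing and nesting of Poissonized random matchings*, Ann. Probab. 41 (2013).
- [Bo1] F. Bornemann, *Asymptotic independence of the extreme eigenvalues of GUE*, arXiv:0902.3870.
- [Bo2] F. Bornemann, *Asymptotic expansions relating to the distribution of the length of longest increasing subsequences*, arXiv:2301.02022.
- [CCG] M. Cafasso, T. Claeys, M. Girotti, *Fredholm determinant solutions of the Painlevé II hierarchy and gap probabilities of determinantal point processes*, arXiv:1902.05595.
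- [CFU] C. Chester, B. Friedman, F. Ursell, *An extension of the method of steepest descents*, Proc. Cambridge Philos. Soc. 53 (1957).
- [CGL] M. Cafasso, P. Gavrylenko, O. Lisovyy, *Tau functions as Widom constants*, arXiv:1712.08546.
- [CMO] F. D. Cunden, S. N. Majumdar, N. O'Connell, *Free fermions and α-determinantal processes*, arXiv:1811.11556.
- [CT] T. Chouteau, S. Tarricone, *Recursion relation for Toeplitz determinants and the discrete Painlevé II hierarchy*, SIGMA 19 (2023).
- [FT] L. D. Faddeev, L. A. Takhtajan, *Hamiltonian Methods in the Theory of Solitons*, Springer, 1987.
- [GL] P. Gavrylenko, O. Lisovyy, *Fredholm determinant and Nekrasov sum representations of isomonodromic tau functions*, arXiv:1608.00958.
- [HM] S. P. Hastings, J. B. McLeod, *A boundary value problem associated with the second Painlevé transcendent and the Korteweg–de Vries equation*, Arch. Rational Mech. Anal. 73 (1980).
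- [KZ] T. Kimura, A. Zahabi, *Universal edge scaling in random partitions*, arXiv:2012.06424.
- [Le] N. Levinson, *Transformation of an analytic function of several variables to a canonical form*, Duke Math. J. 28 (1961).
- [LMR] M. Löwe, F. Merkl, S. Rolles, *Moderate deviations for longest increasing subsequences: the lower tail*, J. Theoret. Probab. 15 (2002).
- [LMS] P. Le Doussal, S. N. Majumdar, G. Schehr, *Multicritical edge statistics for the momenta of fermions in non-harmonic traps*, arXiv:1802.06436.
- [Ok] A. Okounkov, *Infinite wedge and random partitions*, Selecta Math. 7 (2001).
- [Si] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., AMS, 2005.
- [TW] C. A. Tracy, H. Widom, *Level-spacing distributions and the Airy kernel*, Comm. Math. Phys. 159 (1994).
- [Wa] H. Walsh, *Interface fluctuations associated with split Fermi seas*, arXiv:2311.02056.
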